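\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\title{Identifying the seasons of a semi-L\'evy driven COGARCH process from one return per period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A semi-L\'evy process observed once per period is a random walk, and its seasons cannot be seen. We show that the COGARCH$(p,q)$ process driven by it retains them. We assume that the driver is a seasonal compound Poisson process without drift, with finitely many bounded continuous jump densities that do not all vanish at zero, and that the volatility kernel is non-negative with a simple dominant exponent. Within this class, the law of the returns over whole periods determines the periodic jump intensity, the jump law of each season, the kernel and the constant term of the volatility. The only ambiguities are the scale of the driver and a time shift which moves no jump across an observation time. No shift is possible if the intensity is positive. The result holds for every sampling step commensurate with the period, however large, and needs no moment or stationarity assumption. We also show that joint moments of the returns up to a fixed order do not suffice.
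\end{abstract}

\section{Introduction}
The continuous-time GARCH (COGARCH) process of Kl\"uppelberg et al.\ \cite{klm} uses one L\'evy process to drive both a price and its volatility. Brockwell et al.\ \cite{bcl} extended it to orders $q\ge p\ge1$. To allow for periodic market activity, Mohammadi, Rezakhah and Modarresi \cite{mrm,mrm2} replaced the driver by a semi-L\'evy process in the sense of Maejima and Sato \cite{ms}. In their simple semi-L\'evy driven model (SS-COGARCH), the jump rate and the jump law vary with period $\tau$. They showed that returns of length $h=\tau/\varrho$ are periodically correlated with period $\varrho$, and detected this by spectral coherence.

That method needs several observations per period. Suppose that the period is a day and only closing prices are recorded, so that $\varrho=1$. The increments of the driver are then those of a L\'evy process. In the periodically stationary regime the returns are stationary, so there is no periodic correlation to detect. Has the pattern within the day been lost?

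Earlier work does not seem to address this question. Intraday patterns are usually estimated from intraday data \cite{ab}. For L\'evy drivers, Haug et al.\ \cite{hklz} identified the three COGARCH(1,1) parameters from moments of the returns, and Iacus et al.\ \cite{imr} fitted higher orders by matching autocorrelations. Do R\^ego Sousa and Stelzer \cite{rs} proved identifiability of the multivariate COGARCH(1,1) parameters, given some moments of the driver and a restriction on the imaginary parts of eigenvalues which excludes aliasing. Mlikota \cite{ml} studied the identification of the parameters and latent frequency of aggregated autoregressions. These results concern finitely many parameters of time-homogeneous models.

In this paper we show that the pattern is not lost. For drivers without drift, and under conditions (C1)--(C3) below, the law of the returns determines the jump intensity as a function of time and jump size, together with the volatility kernel. Only a change of scale and an explicitly described time shift remain free. The orders and the division into seasons are unknown, and the imaginary parts of the eigenvalues are unrestricted. The result concerns identification; we do not construct an estimator.

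The proof first conditions on a very large return, an idea familiar from the tail process of Basrak and Segers \cite{bs}. The volatility remains hidden in the resulting limit, so we learn its one-period transition only up to unknown factors. The main step expresses these factors through the density of a return at zero, and then shows that they cannot compensate for a change of the seasons. For this we use exponentially weighted norms, as in the decompounding method of Buchmann and Gr\"ubel \cite{bg}.

Section 2 describes the model and Section 3 states the main theorem. Section 4 characterizes the returns at high volatility and recovers the model from them. Section 5 contains examples and the negative result on moments. The proofs are collected in Section 6.

\section{Semi-L\'evy driven COGARCH processes and their returns}
We specify the driver in subsection 2.1 and the volatility in subsection 2.2. Subsection 2.3 describes two changes of the model which the returns cannot detect.

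\subsection{Structure of the driving process}
Let $\lambda_1,\dots,\lambda_l$ be non-negative, locally integrable, $\tau$-periodic functions on $\mathbb R$, and let $\varphi_1,\dots,\varphi_l$ be probability densities. Put
\[
\kappa(t,z)=\sum_{j=1}^l\lambda_j(t)\varphi_j(z),\qquad \lambda(t)=\sum_{j=1}^l\lambda_j(t),\qquad \ell(t)=\kappa(t,0).
\]
Let $(\Upsilon_n,Z_n)$ be the points of a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $\kappa(t,z)\,dt\,dz$, and let $S_t=\sum_{\Upsilon_n\le t}Z_n$. When each $\lambda_j$ is the restriction of $\lambda$ to one season, $S$ is the simple semi-L\'evy process of \cite{mrm} with zero drift.

\subsection{Structure of the volatility}
Let $\alpha_0>0$, $\mathbf a=(\alpha_1,\dots,\alpha_p,0,\dots,0)'\in\mathbb R^q$ and $\mathbf e=(0,\dots,0,1)'$. Let $B$ be the companion matrix with last row $(-\beta_q,\dots,-\beta_1)$. The COGARCH$(p,q)$ process is given by $G_0=0$ and
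\[
dG_t=\sqrt{V_t}\,dS_t,\qquad V_t=\alpha_0+\mathbf a'\mathbf Y_{t-},\qquad d\mathbf Y_t=B\mathbf Y_{t-}dt+\mathbf eV_t\,d[S,S]_t .
\]
Its jumps are $X_n=\sqrt{V_{\Upsilon_n}}Z_n$. In terms of the \emph{kernel} $f(t)=\mathbf a'e^{Bt}\mathbf e$,
\begin{equation}\label{V}
V_t=\alpha_0+\mathbf a'e^{Bt}\mathbf Y_0+\sum_{\Upsilon_n<t}f(t-\Upsilon_n)X_n^2 .
\end{equation}
The \emph{returns} at step $h$ are $R_n=G_{nh}-G_{(n-1)h}$, $n\ge1$. We use the following conditions.
\begin{itemize}
\item[(C1)] The densities $\varphi_j$ are bounded and continuous, and $\int_0^\tau\ell(t)\,dt>0$.
\item[(C2)] The eigenvalues of $B$ have negative real parts, $f\ge0$ on $[0,\infty)$, and for some $\eta>0$ the function $e^{\eta t}f(t)$ has a finite positive limit as $t\to\infty$.
\item[(C3)] $\mathbf Y_0$ is independent of $S$, and there is a constant $\gamma>-\alpha_0$ such that almost surely $\mathbf a'e^{Bt}\mathbf Y_0\ge\gamma$ for all $t\ge0$.
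\end{itemize}
The inequalities in (C2) and (C3) are the usual positivity conditions \cite{bcl,mrm}, and give $V_t\ge\alpha_0+\gamma>0$. The Laplace transform of $f$ is
\begin{equation}\label{lap}
\frac{\alpha_1+\alpha_2z+\dots+\alpha_pz^{p-1}}{z^q+\beta_1z^{q-1}+\dots+\beta_q}.
\end{equation}
Given the rest of (C2), the limit condition holds if \eqref{lap} has only one pole of maximal real part and this pole is simple.

We say that the model is in the \emph{periodically stationary regime} if $\mathbf Y_{n\tau}$, started from zero, converges in law and $\mathbf Y_0$ has the limit law.

\subsection{Scale and time shift}
For $c>0$, replacing $(S,\alpha_0,\mathbf a)$ by $(cS,\alpha_0/c^2,\mathbf a/c^2)$ leaves $G$ unchanged. A second ambiguity arises if there is no activity next to the observation times.

\begin{definition}
A real number $s$ is an $h$-admissible shift if $\lceil (t+s)/h\rceil=\lceil t/h\rceil$ for almost every $t\in\mathbb R$ with $\lambda(t)>0$.
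\end{definition}
If $\lambda>0$ almost everywhere, the only admissible shift is $s=0$.

\section{Identifiability from the returns}
The main theorem says that there are no other ambiguities. Objects of a second model carry a tilde.

\begin{theorem}\label{main}
Consider two models satisfying (C1)--(C3) whose periods are rational multiples of $h>0$. Their orders, periods and numbers of seasons may differ.

(a) If $(R_n)_{n\ge1}$ and $(\tilde R_n)_{n\ge1}$ have the same law, then there are $c>0$ and an $h$-admissible shift $s$ such that
\begin{equation}\label{equiv}
\tilde\alpha_0=\alpha_0/c^2,\qquad \tilde f=f/c^2,\qquad \tilde\kappa(t,z)=c^{-1}\kappa(t-s,z/c)\quad\text{a.e.}
\end{equation}
In particular, if $\lambda>0$ a.e., then $\tilde\lambda=\lambda$ a.e.

(b) Conversely, let \eqref{equiv} hold with $s$ admissible. If both models start from zero, or both are in the periodically stationary regime, then their returns have the same law.
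\end{theorem}
Proof: see Appendix, P1.

\begin{remark}
If the fractions \eqref{lap} of both models are in lowest terms, then \eqref{equiv} gives equal orders, $\tilde B=B$ and $\tilde{\mathbf a}=\mathbf a/c^2$. Thus $B$ itself is identified, and not just $e^{Bh}$. This applies also when $\kappa$ does not depend on time.
\end{remark}

In \cite{mrm}, periodicity passes from the driver to the returns. For periodicity in law we can now go in the opposite direction.

\begin{corollary}\label{cor}
Let (C1)--(C3) hold and let $\tau/h$ be rational.

(a) If $(R_{n+d})_{n\ge1}$ has the law of $(R_n)_{n\ge1}$, then $S$ is semi-L\'evy with period $dh$.

(b) If the returns have the same law as those of a L\'evy driven model of Section 2 satisfying (C1)--(C3), then $S$ is a L\'evy process.
\end{corollary}
Proof: see Appendix, P2.

\section{Characterization of the returns at high volatility}
In this section (C1)--(C3) hold, $h=\tau$, and the intervals $((n-1)\tau,n\tau]$ are called \emph{days}. We fix the scale so that
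\[
g(t):=e^{\eta t}f(t)\longrightarrow1\qquad(t\to\infty).
\]
The function $g$ is real analytic, and is non-negative and bounded on $[0,\infty)$. A quantity is called \emph{determined} if it is the same for any two such normalized models with period $\tau$ whose returns have the same law.

For a configuration of $N$ points $(t_i,z_i)$ with $t_1<\dots<t_N$, define
\begin{gather}
\sigma_i^2=1+\sum_{j<i}g(t_i-t_j)W_j^2,\qquad W_i=\sigma_iz_i,\label{rec}\\
Q=\sum_iW_i^2,\qquad J=1+Q,\qquad A=\sum_ie^{-\eta t_i/2}W_i .\notag
\end{gather}
When the volatility is very high, $A$ will be the rescaled return of a day and $J$ the factor by which that day multiplies the later volatility. Let $\mu$ be the measure on non-empty configurations given by
\[
\int\Phi\,d\mu=\sum_{N\ge1}\frac1{N!}\int_{((0,\tau]\times\mathbb R)^N}\Phi\,\prod_{i=1}^N\kappa(t_i,z_i)\,dt_i\,dz_i .
\]
With $\Lambda=\int_0^\tau\lambda(t)\,dt$, the jumps of a day conditioned to contain a jump have law $\mu/(e^\Lambda-1)$.

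A \emph{one-day block} is the pair $(A,J)$ under this law. For a \emph{two-day block}, take two independent such configurations, delay the second by $\tau$, and apply \eqref{rec} to their union. Then $N$, $Q$ and $J$ refer to the union, and $A$ is replaced by the pair
\[
A_{\rm I}=\sum_{t_i\le\tau}e^{-\eta t_i/2}W_i,\qquad A_{\rm II}=\sum_{t_i>\tau}e^{-\eta(t_i-\tau)/2}W_i .
\]

\begin{lemma}\label{limit}
The numbers $\Lambda$ and $\eta$ are determined, and so is the law of the returns for the initial state zero. Let $(A^{(i)},J^{(i)})$, $0\le i\le M$, be independent blocks of prescribed lengths, where block $0$ has one day. Then the joint law of
\[
U_i=\big(J^{(0)}\cdots J^{(i-1)}\big)^{1/2}A^{(i)}/|A^{(0)}|,\qquad 1\le i\le M,
\]
is determined.
\end{lemma}
Proof: see Appendix, P3.

\medskip
The factors $J^{(i)}$ are not observed. We reach them through the probability that later returns are very small. For non-negative integers $j,k,n$, put
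\[
m_k(n)=\int A^kJ^{-n/2}d\mu,\qquad m_{j,k}(n)=\int A_{\rm I}^jA_{\rm II}^kJ^{-n/2}d(\mu\otimes\mu).
\]
These exist for $n\ge k$ and $n\ge j+k$ respectively, since $|A|$, $|A_{\rm I}|$ and $|A_{\rm II}|$ are at most $\sqrt{NQ}$. For any integer $k$, let $L(k)=\int_0^\tau e^{-k\eta t/2}\ell(t)\,dt$.

\begin{lemma}\label{inv}
The limits
\[
r_n=\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int I_{\{|A|<\varepsilon\}}J^{-n/2}d\mu,\qquad n\ge0,
\]
exist in $(0,\infty)$, and $r_n\to L(-1)$. The products
\begin{equation}\label{prod}
m_k(n)\prod_{i=1}^kr_{n-i}\quad(n\ge k),\qquad m_{j,k}(n)\prod_{i=1}^{j+k}r_{n-i}\quad(n\ge j+k)
\end{equation}
are determined.
\end{lemma}
Proof: see Appendix, P4.

\medskip
For large $n$, the weight $J^{-n/2}$ selects days with a single small jump.

\begin{lemma}\label{asym}
Let $j,k\ge0$ be even and let $\Gamma_k=\int_{\mathbb R}z^ke^{-z^2/2}dz$. As $n\to\infty$,

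(a) $n^{(k+1)/2}m_k(n)\to\Gamma_kL(k)$;

(b) $n^{(j+k+4)/2}\big(m_{j,k}(n)-m_j(n-k)m_k(n)\big)$ converges to
\[
-\frac{\Gamma_{j+2}\Gamma_k}2\int_0^\tau\!\!\int_0^\tau\big(g(\tau+u-t)-1\big)e^{-\eta(jt+ku)/2}\ell(t)\ell(u)\,dt\,du .
\]
\end{lemma}
Proof: see Appendix, P5.

\medskip
Now take two normalized models with the same law of returns. Define $s$ by $\tilde L(-1)=e^{\eta s/2}L(-1)$, and put
\begin{equation}\label{hat}
\kappa_0(t,z)=\kappa(t,z)I_{(0,\tau]}(t),\qquad \hat\kappa(t,z)=\tilde\kappa(t+s,z)I_{(0,\tau]}(t+s).
\end{equation}
We first recover the timing of the small jumps and the kernel, and then the jumps of all sizes.

\begin{proposition}\label{ker}
We have $\hat\kappa(t,0)=\kappa_0(t,0)$ for almost every $t$, and $\tilde g=g$.
\end{proposition}
Proof: see Appendix, P6.

\begin{proposition}\label{all}
We have $\hat\kappa=\kappa_0$ almost everywhere.
\end{proposition}
Proof: see Appendix, P7.

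\section{Examples}
\begin{example}
The model simulated in \cite{mrm} has $\tau=12$, $\lambda(t)=4-\cos(\pi t/6)$, five seasons with normal jumps, $\alpha_1=0.03$ and $(\beta_1,\beta_2,\beta_3)=(5,9,5)$. Its kernel is
\[
f(t)=0.015\,e^{-t}\big(1-e^{-t}(\cos t+\sin t)\big),
\]
which is non-negative because $\cos t+\sin t\le1+t\le e^t$ for $t\ge0$. So (C1) and (C2) hold, with $\eta=1$. The model is sampled there twelve times per period. For any initial state satisfying (C3), the law of one return per period determines $\lambda$, the boundaries of the seasons and, up to the scale $c$, all remaining parameters. The same is true of one return per hundred periods.
\end{example}

\begin{example}
Let (C1)--(C3) hold with $\tau=h=1$, and let $\lambda$ be positive exactly on $[1/4,3/4]$ within each day. The admissible shifts are those with $|s|\le1/4$. Daily returns determine the length of the trading session and the pattern within it, but not the opening time.
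\end{example}

The proof of Theorem \ref{main} uses rare events, and one might hope to use a few moments instead. Moments of bounded order do not suffice, even when all lags are available.

\begin{proposition}\label{mom}
For every $K\in\mathbb N$ there are two COGARCH(1,1) models satisfying (C1)--(C3), in the periodically stationary regime with $\tau=h=1$, with the following properties. They have the same $\alpha_0,\alpha_1,\beta_1$ and standard normal jumps. Their intensities are different positive trigonometric polynomials. All joint moments of their returns of total degree at most $K$ are finite and equal.
\end{proposition}
Proof: see Appendix, P8.

\medskip
By Theorem \ref{main}, these two return sequences have different laws.

\section{Appendix}
Proofs P1 and P2 use the results of Section 4, which are proved independently of them in P3--P7. The constant $C$ may change from line to line.

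\bigskip\noindent\textbf{P1: Proof of Theorem \ref{main}}\\
(a) Let $\tau$ be a common integer multiple of $h$ and of the two periods. By summation, the returns at step $\tau$ have the same law in both models. Normalize both models as in Section 4; this accounts for $c$. Lemma \ref{limit} and Propositions \ref{ker} and \ref{all} show that $\tilde f=f$, and that $\tilde\kappa I_{(0,\tau]}$ is the translate of $\kappa I_{(0,\tau]}$ by some $s$. Summing over translates by multiples of $\tau$ gives $\tilde\kappa(t,z)=\kappa(t-s,z)$ a.e.

A return vanishes, almost surely, exactly when its interval contains no jump (see P3). Let $\nu(dt)=\lambda(t)I_{(0,\tau]}(t)\,dt$. Comparing $P(R_1=\dots=R_n=0)$ in the two models gives
\[
\nu\big((-\infty,nh]\big)=\nu\big((-\infty,nh-s]\big),\qquad 0\le n\le\tau/h .
\]
So for $\nu$-almost every $t$ and all these $n$, we have $t\le nh$ if and only if $t+s\le nh$. By periodicity, $s$ is admissible.

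For the initial state zero, \eqref{V} shows that $G_\tau/\sqrt{\alpha_0}$ depends only on $f$, the jump sizes and the differences of the jump times. Its law is therefore the same in both models, and it is not concentrated at zero. The law of $G_\tau$ is also the same, by Lemma \ref{limit}. Hence $\tilde\alpha_0=\alpha_0$.

(b) We may take $c=1$. Construct the second driver by moving every jump of the first by $s$. For the initial state zero, \eqref{V} shows that the $X_n$ are unchanged. Each of them stays in its sampling interval, so the returns coincide. The returns depend continuously on the initial state. Their law in the periodically stationary regime is thus the limit, as $m\to\infty$, of the law of $(R_{n+m\tau/h})_{n\ge1}$ started from zero. This proves the remaining case.

\bigskip\noindent\textbf{P2: Proof of Corollary \ref{cor}}\\
(a) The sequence $(R_{n+d})$ comes from the model with the same kernel, intensity $\kappa(t+dh,z)$ and initial state $\mathbf Y_{dh}$. This state satisfies (C3) because $f\ge0$. Theorem \ref{main} gives $c=1$ and $\kappa(t+dh,z)=\kappa(t-s,z)$ with $s$ admissible.

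Put $\nu_n(dt)=\lambda(t+(n-1)h)I_{(0,h]}(t)\,dt$. By admissibility, $\nu_{n+d}$ is the translate of $\nu_n$ by $s$. Choose $m\ge1$ such that $mdh$ is a multiple of $\tau$. Then each finite measure $\nu_n$ is invariant under translation by $ms$. At least one of them is non-zero, so $s=0$.

(b) By \eqref{equiv}, $\kappa$ does not depend on $t$.

\bigskip\noindent\textbf{P3: Proof of Lemma \ref{limit}}\\
\emph{Removing the initial state.} Given $\mathbf Y_0$, the jump times and the earlier jump sizes, the last jump of $G$ in an interval has a density. So a return vanishes, almost surely, exactly when its interval contains no jump. We call such a day \emph{quiet}. In particular $P(R_1=0)=e^{-\Lambda}$.

Conditionally on $R_1=\dots=R_n=0$, the later returns have the law of the returns for the initial state $e^{Bn\tau}\mathbf Y_0$. This state tends to zero. Hence the law of the returns for the initial state zero is determined, and from now on we take $\mathbf Y_0=0$.

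\emph{Forcing high volatility.} Let $\Sigma$ be the sum of the $X_i^2$ on day 1 and $N$ their number. For fixed $K$,
\[
P(|R_1|>x,\ \Sigma\le K)\le P(N>x^2/K)\le Ce^{-x^2/K}.
\]
On the other hand, there are $\delta>0$ and a sign such that jumps of $S$ with that sign and modulus above $\delta$ have total intensity $a>0$ on day 1. Let $m=\lfloor x/(\delta\sqrt{\alpha_0})\rfloor+1$. If the day has exactly $m$ jumps, all of this kind, then $|R_1|>x$. So for large $x$,
\[
P(|R_1|>x)\ge e^{-\Lambda}a^m/m!\ge e^{-Cx\log x}.
\]
We can therefore choose $x_n$ such that $P(\Sigma>e^{n^2}\mid |R_1|>x_n)\to1$ in both models under comparison.

\emph{The limit.} After day 1, place blocks $0,\dots,M$ in order, each preceded by a gap of $n$ days. Condition on the event that $|R_1|>x_n$, all days in the gaps are quiet, and no day in a block is quiet. This event has positive probability and is defined by the returns. Under the conditioning, the days in the blocks are independent of each other and of day 1, with law $\mu/(e^\Lambda-1)$.

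Let $b_i=O(n)$ be the starting time of block $i$, and put
\[
y_i=\sum_{\Upsilon_j\le b_i}e^{-\eta(b_i-\Upsilon_j)}X_j^2 .
\]
At time $b_i+t$ in block $i$, the part of $V$ not due to jumps in that block is
\[
u_i(t)=\alpha_0+e^{-\eta t}\sum_{\Upsilon_j\le b_i}e^{-\eta(b_i-\Upsilon_j)}g(b_i+t-\Upsilon_j)X_j^2 .
\]
All arguments of $g$ here are at least $n\tau$, and $y_i\ge e^{n^2-\eta b_M}$ on $\{\Sigma>e^{n^2}\}$. On this event, therefore, $u_i(t)=y_ie^{-\eta t}(1+o(1))$, with a deterministic error bound that is uniform in $t\le2\tau$ and $i$.

By \eqref{V}, each squared jump in the block is a linear combination of values of $u_i$ with non-negative coefficients. If $u_i(t)$ were exactly $y_ie^{-\eta t}$, the jump at time $b_i+t_j$ would be $\sqrt{y_i}\,e^{-\eta t_j/2}W_j$. So the actual jump is this value times $1+o(1)$, and
\[
y_{i+1}=e^{-\eta(b_{i+1}-b_i)}\,y_i\,J^{(i)}(1+o(1)).
\]
Divide each return in blocks $1,\dots,M$ by the modulus of the return of block 0, and multiply it by $e^{\eta(b-b_0)/2}$, where $b$ is the start of its day. Since $A^{(0)}\ne0$ a.s., the resulting vector converges in law to $(U_1,\dots,U_M)$.

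For two one-day blocks, it follows that $n^{-1}$ times the logarithm of the modulus of the ratio of their returns tends to $-\eta\tau/2$ in probability. Thus $\eta$ is determined. The rescaling is then the same in both models, so the limit law is determined.

\bigskip\noindent\textbf{P4: Proof of Lemma \ref{inv}}\\
Write $A=A^-+e^{-\eta t_N/2}\sigma_Nz_N$, where $A^-$ and $\sigma_N\ge1$ do not depend on $z_N$. The condition $|A|<\varepsilon$ confines $z_N$ to an interval of length $2\varepsilon e^{\eta t_N/2}/\sigma_N$ centred at
\[
z^*=-e^{\eta t_N/2}A^-/\sigma_N .
\]
Let $J^*$ be the value of $J$ at $z_N=z^*$. By (C1), $\kappa(t,z)$ is continuous in $z$ and at most $C\lambda(t)$. Hence the expression defining $r_n$ is bounded over $\varepsilon>0$. By dominated convergence, $r_n=\int e^{-nx}\rho(dx)$, where $\rho$ is the finite measure on $[0,\infty)$ given by
\begin{equation}\label{rho}
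\int\psi\,d\rho=\sum_{N\ge1}\int\psi\big(\tfrac12\log J^*\big)\frac{e^{\eta t_N/2}}{\sigma_N}\,\kappa(t_N,z^*)\prod_{i<N}\kappa(t_i,z_i).
\end{equation}
The integrals are over $0<t_1<\dots<t_N\le\tau$ and $z_1,\dots,z_{N-1}\in\mathbb R$. The term $N=1$ is $L(-1)\delta_0$, and the other terms have no atom at zero. So $r_n\downarrow L(-1)>0$.

For independent one-day blocks, put $\Theta_0=1$ and
\[
\Theta_n(\varepsilon)=(2\varepsilon)^{-n}P\Big(\big(J^{(1)}\cdots J^{(i-1)}\big)^{1/2}|A^{(i)}|<\varepsilon,\ 1\le i\le n\Big).
\]
Conditioning on the first block gives
\[
\Theta_n(\varepsilon)=(2\varepsilon)^{-1}E\big[I_{\{|A|<\varepsilon\}}J^{-(n-1)/2}\Theta_{n-1}(\varepsilon J^{-1/2})\big].
\]
Since $J\ge1$, induction shows that $\Theta_n$ is bounded and that
\[
\Theta_n(0+)=(e^\Lambda-1)^{-n}r_0\cdots r_{n-1}.
\]

In Lemma \ref{limit}, let block 1 have one or two days, and let all other blocks have one. Put $\xi=\sqrt{J^{(0)}}/|A^{(0)}|$. Then $1/\xi$ has moments of all orders, because $|A|\le\sqrt{NJ}$. If $\Pi$ is a monomial of degree $k\le n$, then
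\[
\frac{E\big[\Pi(U_1);\ |U_2|,\dots,|U_{n+1}|<\varepsilon\big]}{(2\varepsilon)^n}
=E\Big[\xi^{k-n}\,\Pi(A^{(1)})\,(J^{(1)})^{-n/2}\,\Theta_n\Big(\frac{\varepsilon}{\xi\sqrt{J^{(1)}}}\Big)\Big].
\]
The same identity for $|\Pi|$ shows that both sides are integrable. As $\varepsilon\downarrow0$, they tend to
\[
E[\xi^{k-n}]\;E\big[\Pi(A^{(1)})(J^{(1)})^{-n/2}\big]\;\Theta_n(0+).
\]
In the same way, with one-day blocks only,
\[
(2\varepsilon)^{k-n}P\big(|U_1|,\dots,|U_{n-k}|<\varepsilon\big)\longrightarrow E[\xi^{k-n}]\,\Theta_{n-k}(0+)>0 .
\]
Both limits are determined. Their ratio is the corresponding product in \eqref{prod}, times a known power of $e^\Lambda-1$.

\bigskip\noindent\textbf{P5: Proof of Lemma \ref{asym}}\\
We use two estimates. For fixed $b\ge0$ and $d\in\mathbb N$, and large $n$,
\begin{equation}\label{est}
Q^bJ^{-n/2}\le Cn^{-b}J^{-n/4},\qquad \int_{\{N\ge d\}}N^b\Big(1+\sum_iz_i^2\Big)^{-n/4}=O(n^{-d/2}),
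\end{equation}
where the integral is with respect to $\mu$ or $\mu\otimes\mu$. The first follows from Bernoulli's inequality. For the second, use $1+\sum_iz_i^2\ge\prod_{i\le d}(1+z_i^2)^{1/d}$, the bound $\kappa\le C\lambda$, and $\int(1+z^2)^{-n/(4d)}dz=O(n^{-1/2})$. Note also that $J\ge1+\sum_iz_i^2$.

(a) By \eqref{est} and $|A|\le\sqrt{NQ}$, configurations with $N\ge2$ contribute $O(n^{-k/2-1})$. Those with $N=1$ contribute
\[
\int_0^\tau\!\!\int_{\mathbb R} e^{-k\eta t/2}z^k(1+z^2)^{-n/2}\kappa(t,z)\,dz\,dt .
\]
Substitute $z=x/\sqrt n$. Since $(1+x^2/n)^{-n/2}$ decreases to $e^{-x^2/2}$, dominated convergence gives (a).

(b) For $v\in[0,1]$, replace $g$ in \eqref{rec} by $g_v=1+v(g-1)\ge0$ whenever the two points lie in different days. Let $\Phi_v$ be the resulting value of $A_{\rm I}^jA_{\rm II}^kJ^{-n/2}$. The integral of $\Phi_1$ is $m_{j,k}(n)$. Let $(A_1,J_1)$ and $(A_2,J_2)$ be computed from the two days separately. For $v=0$ we have $A_{\rm I}=A_1$, $A_{\rm II}=\sqrt{J_1}A_2$ and $J=J_1J_2$. So the integral of $\Phi_0$ is $m_j(n-k)m_k(n)$. It remains to integrate $\partial_v\Phi_v$.

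Each $W_i^2$ of the second day is a linear combination of quantities of the form
\[
1+\sum_{t_r\le\tau}g_v(t-t_r)W_r^2,
\]
with non-negative coefficients that do not depend on $v$. These quantities are at least 1, and their derivatives in $v$ are bounded in modulus by $CQ$. Hence $|\partial_vW_i|\le CQ|W_i|$, and
\begin{align}
|\partial_v\Phi_v|&\le C(NQ)^{(j+k)/2}(Q+nQ^2)J^{-n/2}\notag\\
&\le Cn^{-(j+k)/2-1}N^{(j+k)/2}\Big(1+\sum_iz_i^2\Big)^{-n/4}.\label{dom}
\end{align}
By \eqref{est}, configurations with $N\ge3$ contribute $O(n^{-(j+k+5)/2})$, which is negligible.

For $N=2$, let the points be $(t,z)$ and $(\tau+u,w)$, and evaluate $g$ and $g_v$ at $\tau+u-t$. Then $J=1+z^2+w^2+g_vz^2w^2$ and
\begin{align*}
\Phi_v&=e^{-\eta(jt+ku)/2}z^jw^k(1+g_vz^2)^{k/2}J^{-n/2},\\
\partial_v\Phi_v&=(g-1)\frac{z^2}2\Big(\frac k{1+g_vz^2}-\frac{nw^2}J\Big)\Phi_v .
\end{align*}
Substitute $(z,w)=(x,y)/\sqrt n$ and multiply by $n^{(j+k+4)/2}$. Dominated convergence applies by \eqref{dom}, and the two intensities tend to $\ell(t)$ and $\ell(u)$. The limiting integral in $x$ and $y$ is
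\[
\frac12\iint x^{j+2}y^k(k-y^2)e^{-(x^2+y^2)/2}dx\,dy=-\frac12\Gamma_{j+2}\Gamma_k,
\]
since $\Gamma_{k+2}=(k+1)\Gamma_k$. This proves (b).

\bigskip\noindent\textbf{P6: Proof of Proposition \ref{ker}}\\
By Lemmas \ref{inv} and \ref{asym}(a), $L(k)L(-1)^k$ is determined for even $k\ge0$. By the choice of $s$, this says that
\[
\int e^{-k\eta t/2}\big(\hat\kappa(t,0)-\kappa_0(t,0)\big)\,dt=0,\qquad k=0,2,4,\dots
\]
Polynomials in $e^{-\eta t}$ are dense in the continuous functions on a compact interval. This gives the first assertion.

Next, the quantity
\[
\big(m_{j,k}(n)-m_j(n-k)m_k(n)\big)\prod_{i=1}^{j+k}r_{n-i}
\]
is determined, because its second term is the product of $m_j(n-k)\prod_{i=1}^jr_{n-k-i}$ and $m_k(n)\prod_{i=1}^kr_{n-i}$. Hence $L(-1)^{j+k}$ times the double integral in Lemma \ref{asym}(b) is determined. Translate both variables by $s$ in the integral of the second model, and use the first assertion. For all even $j,k\ge0$ we obtain
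\[
\int_0^\tau\!\!\int_0^\tau(\tilde g-g)(\tau+u-t)\,e^{-\eta(jt+ku)/2}\ell(t)\ell(u)\,dt\,du=0 .
\]
So $(\tilde g-g)(\tau+u-t)\ell(t)\ell(u)=0$ a.e. By (C1), the analytic function $\tilde g-g$ vanishes on a set of positive measure, and hence everywhere.

\bigskip\noindent\textbf{P7: Proof of Proposition \ref{all}}\\
The models now share $\eta$ and $g$, so $A$, $J$, $\sigma_N$ and $z^*$ are the same functions of the configuration in both. Define $\hat\mu,\hat\rho,\hat m_k,\hat r_n$ from $\hat\kappa$, integrating over its time interval $(-s,\tau-s]$. Moving a configuration by $-s$ multiplies $A$ by $e^{\eta s/2}$ and preserves $J$. Thus $\hat m_k=e^{k\eta s/2}\tilde m_k$ and $\hat\rho=e^{-\eta s/2}\tilde\rho$. By Lemma \ref{inv} and the choice of $s$,
\begin{equation}\label{same}
\hat m_k(n)\prod_{i=1}^k\hat r_{n-i}=m_k(n)\prod_{i=1}^kr_{n-i}\quad(n\ge k),\qquad \hat\rho(\{0\})=\rho(\{0\})=L(-1).
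\end{equation}

Both $\kappa_0$ and $\hat\kappa$ vanish for $t$ outside a compact interval $T$, and $\kappa_0+\hat\kappa\le\bar\lambda(t)$ for some integrable $\bar\lambda$. For configurations with times in $T$ we have $|A|\le C\sqrt{NQ}$.

Suppose that $\chi=\hat\kappa-\kappa_0$ is not zero. Write $\chi(t,z)=\sum_{j=1}^db_j(t)\chi_j(z)$, with $b_j$ linearly independent in $L^1(T)$ and $\chi_j$ continuous. Let
\[
\zeta_0=\inf\{|z|:\chi_j(z)\ne0\text{ for some }j\},
\]
and fix $\zeta>\zeta_0$ so close to $\zeta_0$ that
\begin{equation}\label{zeta}
\|g\|_\infty\,\zeta\,(\zeta^2-\zeta_0^2)^{1/2}\le\tfrac12 .
\end{equation}
Put $x_0=\frac12\log(1+\zeta^2)$ and $c_0=1/(2+2\zeta^2)$. For $\theta>0$ and a signed measure $\pi$, define
\begin{gather*}
\|\pi\|=\int_{[0,x_0]}e^{-\theta x}|\pi|(dx),\qquad
\Delta=\int_T\int_{|z|\le\zeta}(1+z^2)^{-\theta/2}|\chi(t,z)|\,dz\,dt,\\
\epsilon=\int_T\int_{\mathbb R}e^{-c_0\theta z^2}(\kappa_0+\hat\kappa)(t,z)\,dz\,dt .
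\end{gather*}
Then $\Delta>0$ for every $\theta$, and $\epsilon\to0$ as $\theta\to\infty$. We shall prove that $\Delta\le C\epsilon\Delta$ for large $\theta$, which is a contradiction. No constant below depends on $\theta$ or $N$, and we take $\epsilon\le1$.

Only configurations with $J\le1+\zeta^2$ contribute to the norm. For these, $\sum_jz_j^2\le\zeta^2$. Since $J\ge1+\sum_jz_j^2$ and the logarithm has derivative at least $2c_0$ on $[1,1+\zeta^2]$, for every $i$ we have
\begin{equation}\label{wt}
J^{-\theta/2}\le(1+z_i^2)^{-\theta/2}\prod_{j\ne i}e^{-c_0\theta z_j^2}\le\prod_je^{-c_0\theta z_j^2}.
\end{equation}

\emph{Step 1: $\|\hat\rho-\rho\|\le C\Delta$.} The terms $N=1$ in \eqref{rho} cancel by \eqref{same}. For $N\ge2$, telescope the difference of the two products of intensities. This gives $N$ terms, each with one factor $\chi$ and all other factors bounded by $\kappa_0+\hat\kappa$. In each term apply \eqref{wt}, with $z_N=z^*$ and with $i$ the position of $\chi$.

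If $i<N$, bound the factor belonging to the last point by $C\bar\lambda(t_N)$. The sum of the resulting bounds over $i<N$ is symmetric in the first $N-1$ points. These terms therefore contribute at most $C\Delta\epsilon^{N-2}/(N-2)!$ in total.

If $i=N$, only the region where $|z^*|\ge\zeta_0$ and $J^*\le1+\zeta^2$ contributes. Put $w=W_{N-1}=\sigma_{N-1}z_{N-1}$. In this region
\[
|z^*|\le\zeta,\qquad w^2\le\zeta^2-\zeta_0^2,\qquad 1\le\sigma_N^2\le1+\|g\|_\infty\zeta^2 .
\]
Fix all variables except $z_{N-1}$. Then
\[
\frac{\partial z^*}{\partial z_{N-1}}=-\frac{\sigma_{N-1}}{\sigma_N}\Big(e^{\eta(t_N-t_{N-1})/2}+\frac{g(t_N-t_{N-1})\,z^*w}{\sigma_N}\Big).
\]
By \eqref{zeta}, the bracket is at least $1/2$ in the region. So the derivative is bounded away from zero there, uniformly in $N$. Moreover, $z^*$ has the form $-(a_0+a_1w)/\sqrt{a_2+a_3w^2}$ with $a_1,a_2>0$ and $a_3\ge0$. Such a function has at most one critical point, so it takes each value at most twice. Bound the intensity at the point $N-1$ by $\bar\lambda(t_{N-1})$ and its weight by 1, and change the variable $z_{N-1}$ to $z^*$. The contribution is again at most $C\Delta\epsilon^{N-2}/(N-2)!$. Summing over $N$ completes Step 1.

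\emph{Step 2: a bound from the observed products.} Fix $k\ge0$. Let $M_k$ be the image of the signed measure $A^kd\mu$ under $\frac12\log J$, and let $\rho_i(dx)=e^{ix}\rho(dx)$. Define $\hat M_k$ and $\hat\rho_i$ likewise. The Laplace transforms of $M_k$ and $\rho_i$ at $n$ are $m_k(n)$ and $r_{n-i}$. A finite signed measure on $[0,1]$ is determined by its moments. Applying this after multiplying by $e^{-kx}$ and substituting $y=e^{-x}$, we get from \eqref{same}
\[
\hat M_k*\hat\rho_1*\dots*\hat\rho_k=M_k*\rho_1*\dots*\rho_k .
\]
The signed measures on $[0,x_0]$ form a commutative Banach algebra under $\|\cdot\|$ and convolution restricted to $[0,x_0]$. As $\theta\to\infty$, the distances of $\rho_i$ and $\hat\rho_i$ from $L(-1)\delta_0$ tend to zero. For large $\theta$ these measures are therefore invertible, and they and their inverses have bounded norms. Also $\|\hat\rho_i-\rho_i\|\le e^{ix_0}\|\hat\rho-\rho\|$. By Step 1 it follows that, on $[0,x_0]$,
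\[
\hat M_k-M_k=M_k*\pi_k\qquad\text{with }\|\pi_k\|\le C\Delta .
\]
Let $w_k(x)=(e^{2x}-1)^{-k/2}$ for $x>0$, so that $w_k(\frac12\log J)=Q^{-k/2}$. The measures $M_k$ and $\hat M_k$ have no atom at zero. By \eqref{wt},
\[
\|w_kM_k\|\le C\sum_{N\ge1}N^{k/2}\epsilon^N/N!\le C\epsilon .
\]
Since $w_k$ is non-increasing,
\begin{equation}\label{small}
\|w_k(\hat M_k-M_k)\|\le\|w_kM_k\|\,\|\pi_k\|\le C\epsilon\Delta .
\end{equation}

\emph{Step 3: the days with one jump.} By telescoping and \eqref{wt}, the part of $w_k(\hat M_k-M_k)$ coming from $N\ge2$ has norm at most
\[
C\sum_{N\ge2}N^{k/2}\,N\Delta\epsilon^{N-1}/N!\le C\epsilon\Delta .
\]
By \eqref{small}, the part coming from $N=1$ obeys a bound of the same form. For $N=1$ we have $A/\sqrt Q=e^{-\eta t/2}\operatorname{sign}z$. Thus, for each fixed $k$ and all large $\theta$,
\begin{equation}\label{one}
\int_0^\zeta(1+z^2)^{-\theta/2}\Big|\int_Te^{-k\eta t/2}\big(\chi(t,z)+(-1)^k\chi(t,-z)\big)dt\Big|\,dz\le C\epsilon\Delta .
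\end{equation}
The functionals $b\mapsto\int_Te^{-k\eta t/2}b(t)\,dt$ with $k$ even separate the points of $L^1(T)$. Finitely many of them therefore separate the points of the span of $b_1,\dots,b_d$. On this span, the sum of their moduli is a norm equivalent to the $L^1$ norm. The same holds with $k$ odd. Add \eqref{one} over these two finite sets of indices, and use $|a|+|b|\le|a+b|+|a-b|$. This gives $\Delta\le C\epsilon\Delta$, as required.

\bigskip\noindent\textbf{P8: Proof of Proposition \ref{mom}}\\
Take $\alpha_0=\beta_1=1$, $\alpha_1=a>0$ and
\[
\lambda_b(t)=1+\sum_{i=1}^db_i\cos(2\pi it),\qquad \sum_i|b_i|<1 .
\]
Let $\Pi=\prod_{\Upsilon_n\le1}(1+aZ_n^2)$, whose law does not depend on $b$. Then $Y_1=e^{-1}\Pi Y_0+\mathfrak K$ with $0\le\mathfrak K\le\Pi/a$. Also $R_1^2\le N\Pi(1+aY_0)/a$, where $N$ is the number of jumps in $(0,1]$. Fix $a$ so small that, for standard normal $Z$,
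\[
E(e^{-1}\Pi)^K=\exp\big(E(1+aZ^2)^K-1-K\big)<1 .
\]
The backward iterations of the recurrence then converge in $L^K$. So the periodically stationary regime exists, and its moments $EY_0^j$, $j\le K$, are the limits of the moments of $Y_n$ started from zero. The returns have finite moments of order $K$.

For $i+j\le K$ and $y\ge0$, let $P_{ij}(y)=E(R_1^iY_1^j\mid Y_0=y)$. The variables $X_n^2$ and $Y_1$ are affine in $y$. The signs of the jumps are independent symmetric variables, independent of them. Averaging over the signs shows that $P_{ij}=0$ for odd $i$, and that $P_{ij}$ is a polynomial of degree at most $i/2+j$ for even $i$. The $P_{0j}$ determine the moments $EY_0^j$, $j\le K$, of the stationary regime. By the Markov property, the $P_{ij}$ therefore determine all joint moments of the returns of total degree at most $K$.

The likelihood ratio of one day with respect to $b=0$ is $\prod_{\Upsilon_n\le1}\lambda_b(\Upsilon_n)\le2^N$. By dominated convergence the values of $P_{ij}$, and hence its coefficients, are continuous in $b$. The total number of coefficients depends only on $K$; take $d$ larger than this number. The Borsuk--Ulam theorem says that a continuous map from a sphere in $\mathbb R^d$ to $\mathbb R^{d-1}$ agrees at two antipodal points. On a small sphere about the origin it gives $b\ne0$ such that $\lambda_b$ and $\lambda_{-b}$ have the same polynomials $P_{ij}$. These are the required intensities.

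\begin{thebibliography}{99}
\bibitem{ab} T.\,G. Andersen and T. Bollerslev (1997). Intraday periodicity and volatility persistence in financial markets. \emph{J. Empirical Finance} 4, 115--158.
\bibitem{bs} B. Basrak and J. Segers (2009). Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119, 1055--1080.
\bibitem{bcl} P. Brockwell, E. Chadraa and A. Lindner (2006). Continuous-time GARCH processes. \emph{Ann. Appl. Probab.} 16, 790--826.
\bibitem{bg} B. Buchmann and R. Gr\"ubel (2003). Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} 31, 1054--1074.
\bibitem{rs} T. do R\^ego Sousa and R. Stelzer. Moment based estimation for the multivariate COGARCH(1,1) process. arXiv:1909.12378.
\bibitem{hklz} S. Haug, C. Kl\"uppelberg, A. Lindner and M. Zapp (2007). Method of moment estimation in the COGARCH(1,1) model. \emph{Econom. J.} 10, 320--341.
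\bibitem{imr} S.\,M. Iacus, L. Mercuri and E. Rroji. Estimation and simulation of a COGARCH$(p,q)$ model in the YUIMA project. arXiv:1505.03914.
\bibitem{klm} C. Kl\"uppelberg, A. Lindner and R. Maller (2004). A continuous-time GARCH process driven by a L\'evy process: stationarity and second-order behaviour. \emph{J. Appl. Probab.} 41, 601--622.
\bibitem{ms} M. Maejima and K. Sato (2003). Semi-L\'evy processes, semi-selfsimilar additive processes, and semi-stationary Ornstein--Uhlenbeck type processes. \emph{J. Math. Kyoto Univ.} 43, 609--639.
\bibitem{ml} M. Mlikota. Identifying the latent frequency of autoregressive dynamics. arXiv:2608.13224.
\bibitem{mrm} M. Mohammadi, S. Rezakhah and N. Modarresi. Continuous-time GARCH process driven by semi-L\'evy process. arXiv:1803.00733.
\bibitem{mrm2} M. Mohammadi, S. Rezakhah and N. Modarresi. Semi-L\'evy driven continuous-time GARCH process. arXiv:1812.10777.
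\end{thebibliography}
\end{document}
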